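# The Sharp Noise Threshold for Reaching a Goal with Permanently Faulty Advice in Unknown Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent guided by a fixed policy cannot remove the policy's errors by asking again. On trees of maximum degree $\Delta$, independent permanent errors are known to allow linear-time search up to an error rate of about $1/\sqrt\Delta$, and to force exponential time above it. Efficient search on general graphs was left open. We show that cycles do not lower the threshold, even in its leading constant. For every $\varepsilon>0$, all large $\Delta$, and every error rate up to $(1-\varepsilon)/\sqrt\Delta$, one algorithm reaches a goal at distance $d$ in any unknown graph with $\mathrm{poly}(\Delta)\cdot d$ expected edge traversals.

## 1 Introduction

Learning agents often receive a recommended action in each state, from a teacher [Torrey and Taylor, 2013] or from a previously learned policy [Fernández and Veloso, 2006]. The mistakes of such a source are permanent. A single wrong recommendation can trap an obedient agent in a loop, so the agent must also explore. It is natural to ask how many mistakes it can tolerate while still reaching its goal in time proportional to the distance.

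Boczkowski *et al.* [2018; 2021] formalized this question. Each vertex of a graph points toward the goal, except that with probability $q$ it permanently points to a random neighbor. They found a phase transition near $q=1/\sqrt\Delta$ on trees, and posed efficient search on general graphs as an open problem.

Two obstacles separate graphs from trees. First, a wrong turn in a tree exposes itself, because correct advice there points back. In a general graph a wrong branch can look correct for arbitrarily long before it rejoins the trap that the agent is trying to leave. Second, a tree has one path to the goal, fixed before the errors are drawn. In a graph the route depends on the errors, so the errors along it need not be typical.

In this paper we overcome both obstacles. Our contributions are:

- local moves under which only a run of consecutive errors is expensive, and is no more expensive than on a tree,
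- an algorithm that discards unsuccessful attempts, which lets us treat the advice ahead of it as independent of its route, and
- a proof that the threshold for linear-time search on arbitrary unknown graphs is $(1+o(1))/\sqrt\Delta$.

Thus trees are asymptotically the hardest graphs for this problem. The algorithm needs no knowledge of the graph, the distance, or the error rate.

## 2 Preliminaries

### 2.1 Goal-Directed Search & Cost Model

Let $G$ be a finite, connected, simple, undirected graph of maximum degree at most $\Delta$. It can be viewed as a deterministic decision process with reversible actions and unit costs. An agent starts at $\sigma$ and seeks a goal $\tau\ne\sigma$. The *height* of a vertex is $h(v)=\mathrm{dist}(v,\tau)$, and $d=h(\sigma)$. We write $N(v)$ for the set of neighbors of $v$.

The agent initially knows only $\Delta$. At a vertex it sees the vertex's label, its incident edges, the edge it arrived by, the advice, and whether it has reached the goal. Its *cost* is the number of edges it traverses, including all backtracking and inspection.

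### 2.2 Algorithms for Trees

Under *standard noise*, each vertex is independently marked with probability $q$. Marked vertices point to a uniformly random neighbor, and the others point toward the goal. For trees, Boczkowski *et al.* [2018; 2021] obtain expected cost $O(d\sqrt\Delta)$ below a threshold of about $1/\sqrt\Delta$, and an exponential lower bound above it. They also study memoryless agents that follow the advice with a fixed probability and otherwise move randomly. These need exponential time once $q$ exceeds a constant multiple of $1/\Delta$, so they cannot approach the threshold.

## 3 Advice Model on General Graphs

For each $v\ne\tau$, fix in advance an arbitrary neighbor $b(v)$ with $h(b(v))=h(v)-1$.

**Definition 1.** *Advice with noise $q$* consists of independent pointers $a(v)\in N(v)$ for $v\neq\tau$, drawn once, such that
$$\Pr[a(v)=w]\le q/\deg(v)\qquad\text{for all } w\ne b(v).\tag{1}$$
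A vertex is *sound* if $a(v)=b(v)$ and *faulty* otherwise. We set $a(\tau)=b(\tau)=\tau$.

This includes standard noise, and it lets the error rate vary between vertices. We write $a^k$ and $b^k$ for the iterated maps.

**Definition 2.** The *threshold* $q_c(\Delta)$ is the supremum of those $q$ for which some agent has expected cost at most $Cd$ on every instance with maximum degree at most $\Delta$ and noise $q$. Here $C$ may depend only on $\Delta$ and $q$.

## 4 Efficient Search with Permanent Advice

The algorithm maintains a committed walk and tries to extend it by random trials. We first describe the moves from which trials are built, then the rule for accepting a trial, and then the guarantee.

### 4.1 The Moves

At a vertex $u$, define the *sources*
$$A(u)=\{a(v):v\in N(u)\},\qquad A^\circ(u)=\{a(v):v\in N(u),\ a^2(v)\ne v\},$$
$$N_r(u)=\bigcup_{v\in N(u),\ \deg(v)\le r}N(v),\qquad r=1,2,4,\dots,2^{\lceil\log_2\Delta\rceil}.$$
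These are sets, so a vertex counts once however many pointers lead to it. There are $M=O(\log\Delta)$ move types.

- **Follow:** step to $a(u)$.
- **Blind:** step to a uniformly random neighbor.
- **Rare:** draw $w$ uniformly from $A(u)$, and step to a uniformly random neighbor that points to $w$.
- **Jump$(X,k)$**, for a source $X$ and $0\le k\le5$: draw a uniformly random element of the set $a^k(X(u))$. Walk to it by two steps into $X(u)$ and $k$ advice steps, taking the first such walk in a fixed order.
- **Stop:** abandon the trial.

We call Jump$(A,1)$ the **Chain** move. On a tree it essentially selects one of the roughly $q\Delta$ faulty neighbors of $u$. A move has at most 7 steps and reads advice only within distance 7 of $u$. The inspection it requires costs $O(\Delta^2)$ traversals.

### 4.2 The Search Algorithm

Let $\kappa=1/\ln\Delta$ and $L=1000$. Consider the committed walk followed by the steps of the current trial. A step *earns* if it goes from $v$ to $a(v)$ and this walk has never left $v$ before. An earning step lowers the trial's *debt* by 1, and every other step raises it by $L$. Inspection is not part of the walk.

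**Algorithm 1: Trial**

*Input:* the committed walk $W=(w_0,\dots,w_m)$.

1. Set the debt to 0 and the current type to Follow.
2. Draw $n\ge0$ with probability $\kappa(1-\kappa)^n$. Fail if $n>m$.
3. Step back through $w_{m-1},\dots,w_{m-n}$. These count as steps of the trial.
4. Repeat the following. With probability $\kappa$, redraw the current type uniformly from all $M$ types. Fail if it is Stop or has no possible endpoint. Otherwise perform a move of that type.

The trial ends with *success* immediately after any step that reaches $\tau$ or leaves the debt at most 0.

**Algorithm 2: Search**

1. Set $W=(\sigma)$.
2. Until $W$ ends at $\tau$, run a trial. If it succeeds, append its steps to $W$. If it fails, return to the end of $W$ and discard everything it observed.

### 4.3 Theoretical Guarantees

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a $\Delta_0$ such that the following holds for all $\Delta\ge\Delta_0$ and $q\le(1-\varepsilon)/\sqrt\Delta$. On every graph of maximum degree at most $\Delta$, with any advice of noise $q$, Algorithm 2 has expected cost at most $\Delta^{100}d$.*

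*Proof outline.* Each further fault in a run of consecutive faults has probability at most $q$, and Chain passes it with probability about $1/(q\Delta)$. The inverse success probability of a trial therefore gains an expected factor of about $q^2\Delta<1$. We show that the other moves make all other local patterns negligible. Since failed trials are discarded, the lowest committed vertex can be reproduced by a run that never reads advice far below it. The same observation shows that the committed walk rarely continues far past its lowest vertex. Appendix A gives the complete proof.

**Corollary 1.** *There is an absolute constant $c>0$ such that $c/\sqrt\Delta\le q_c(\Delta)\le1/\sqrt{\Delta-1}$ for all $\Delta\ge3$. Moreover, $\sqrt\Delta\,q_c(\Delta)\to1$ as $\Delta\to\infty$.*

**Remark 1.** The dependence on $d$ and the leading constant of the threshold are optimal, and the bound does not depend on the number of vertices. We have not optimized $\Delta_0$ or the factor $\Delta^{100}$, which is much larger than the factor $\sqrt\Delta$ known for trees.

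## 5 Failure Above the Threshold

The upper bound in Corollary 1 is the tree lower bound of Boczkowski *et al.* [2018; 2021]. We use the following form, proved in Appendix B for completeness.

**Theorem 2.** *Consider standard noise on the complete $(\Delta-1)$-ary tree of depth $d$, with the start at the root. For every agent, even one that knows the tree, some leaf goal forces expected cost at least $\frac12\big(q^2(\Delta-1)\big)^d$.*

For large $\Delta$, raising the noise from $(1-\varepsilon)/\sqrt\Delta$ to $(1+\varepsilon)/\sqrt\Delta$ therefore changes the optimal worst-case cost from linear to exponential in $d$.

## 6 Related Work on Search with Advice

The closest work is that of Boczkowski *et al.* [2018; 2021]. The model, the lower bound, and the balance between $q$ and $q\Delta$ behind the threshold are theirs. Their upper bounds concern trees.

Hanusse *et al.* [2010] study walks guided by advice when a bounded number of vertices lie. Banerjee *et al.* [2023] and DePavia *et al.* [2024] study search with predicted distances to the goal, with bounds in terms of the prediction errors. In our model a fixed fraction of all vertices may be faulty, and the cost still depends only on $d$ and $\Delta$.

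Emamjomeh-Zadeh *et al.* [2016] study noisy directional queries on general graphs, which Emamjomeh-Zadeh and Kempe [2017] apply to interactive learning. There, repeating a query gives a new chance of a correct answer.

Several of our ingredients have precedents. Preferring paths that rarely contradict a heuristic is the idea of limited discrepancy search [Harvey and Ginsberg, 1995], and the debt resembles the path metric of sequential decoding [Fano, 1963]. Orseau *et al.* [2018] bound the cost of policy-guided search by inverse path probabilities. Using the independence of the environment beyond a record level is familiar from random walks in random environments [Sznitman and Zerner, 1999].

## 7 Conclusion and Future Work

We determined the noise threshold for linear-time search with permanent advice on arbitrary unknown graphs, up to a factor $1+o(1)$. It remains open whether cost $O(d\sqrt\Delta)$ is possible all the way to the threshold, and whether graphs and trees have exactly the same threshold for each fixed $\Delta$.

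## A Proof of Theorem 1

Since (1) is an upper bound, we may take $q=(1-\varepsilon)/\sqrt\Delta$. Throughout, $\Delta$ is large in terms of $\varepsilon$. We write $X\lesssim Y$ for $X\le(\ln\Delta)^C\,Y$ with $C$ absolute. All $o(\cdot)$ terms are uniform over instances. Put
$$\beta=\Delta^{1/20},\qquad\lambda=3\kappa,\qquad p=1+\varepsilon/\ln\Delta.$$
Let $\mathcal F_i$ be the $\sigma$-field generated by the advice at heights at least $i$.

### A.1 Normal Vertices

For a set $S$, let $S^\downarrow=\bigcup_{i=0}^4b^i(S)$. Let $B(u)=b(N(u))$, and for each $w\in B(u)$ fix a neighbor $v_w$ of $u$ with $b(v_w)=w$. Call $u$ *normal* if the following hold.

- **(N1)** $u$ has at most $(1-\varepsilon/2)\sqrt\Delta$ faulty neighbors.
- **(N2)** Each set $S$ among $N(b(u))$, $\{v_w:w\in B(u)\}$, $B(u)^\downarrow$ and the sets $N_r(u)^\downarrow$ contains at most $2q|S|+\beta$ faulty vertices.
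- **(N3)** At most $\beta$ faulty vertices $y$ lie in $\{a(v)\}^\downarrow$ for some faulty neighbor $v\ne y$ of $u$.

Normality depends only on the advice within distance 7 of $u$.

**Lemma 1.** *Each vertex is normal with probability at least $1-e^{-\beta/10}$.*

*Proof.* By the Chernoff bound, (N1) fails with probability $\exp(-\Omega(\varepsilon^2\sqrt\Delta))$. The number $X$ of faulty vertices in a fixed set $S$ satisfies $\mathbb E e^X\le e^{2q|S|}$, so
$$\Pr[X\ge2q|S|+x]\le e^{-x}.\tag{2}$$
This handles the $O(\log\Delta)$ sets in (N2).

Suppose that (N1) holds and (N3) fails. Choose $S\subseteq N(u)$ by independent fair coins. Count the faulty vertices $y\notin S$ that lie in $\{a(v)\}^\downarrow$ for some faulty $v\in S$. Each vertex described in (N3) is counted with probability at least $1/4$. Hence the count exceeds $\beta/8$ with probability at least $1/7$.

On the other hand, fix $S$ and its advice, with at most $\sqrt\Delta$ faults in $S$. The counted vertices are then faulty members of a fixed set of at most $5\sqrt\Delta$ vertices outside $S$. By (2), the count exceeds $\beta/8$ with probability at most $e^{10-\beta/8}$. So the probability that (N1) holds and (N3) fails is at most $7e^{10-\beta/8}$. A union bound finishes the proof. ∎

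### A.2 The Success Probability of a Trial

Consider a trial currently at $x$, and the walk formed by $W$ and the trial. Let $\eta$ be $h(x)+1$ minus the least height at an earlier position of this walk, with $\eta=0$ if there is no earlier position. Then $\eta\ge0$. Define the *liability* as the debt plus $(L+1)\eta$.

Following the advice at a sound vertex lowers the liability by at least 1. Indeed, if $\eta=0$ the step earns and $\eta$ stays 0, and otherwise $\eta$ falls by 1. An arbitrary step raises $\eta$ by at most 2, and hence the liability by at most $4L$.

Fix the advice. For a type $\mu\ne\text{Stop}$ and an integer $D\ge1$, let $Z_\mu(x,D)$ be the infimum of the success probability of a trial that is between moves at $x$ with current type $\mu$. The infimum is over all preceding walks and nonnegative debts with liability at most $D$. A trial that has made a step and has liability at most 0 has already succeeded, so we set $Z_\mu(x,0)=1$. We also set $Z_\mu(\tau,D)=1$. Put $Y_\mu=Z_\mu^{-p}$, and abbreviate Follow and Chain by $\mathsf F$ and $\mathsf C$.

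The next move has any prescribed type with probability at least $\kappa/M$, so $Y_\mu\lesssim Y_{\mu'}$ for all $\mu,\mu'$. Say that a distribution $Q$ on vertices is *reachable from $x$ at price $c$* if some sequence of at most 50 move types, performed from $x$, ends at each $y$ with probability at least $Q(y)/c$. Let $D'=D+1400L$. If $c\le\Delta^{50}$, then $c^p\le e^{50}c$, and Jensen's inequality gives
$$Y_\mu(x,D)\lesssim c\sum_yQ(y)\,Y_{\mu'}(y,D').\tag{3}$$
If one move of the current type $\mu$ reaches $y$ with probability at least $1/c$, we have the sharper bound
$$Y_\mu(x,D)\le\Big(\frac c{1-\kappa}\Big)^pY_\mu(y,D').\tag{4}$$

**Lemma 2.** *For every vertex $x$ and integer $D\ge0$,*
$$\mathbb E\big[Y_{\mathsf F}(x,D)\mid\mathcal F_{h(x)-30}\big]\le\Delta^{92}e^{\lambda D}.$$

*Proof.* Define
$$K_R(x)=\{y:\ \mathrm{dist}(x,y)\le10\,(h(x)-h(y))\le10R\},$$
and call $x$ *safe* if every vertex of $K_{10}(x)$ is normal. Let $V=\Delta^{19/40}$ and $\Gamma_D=\Delta^{51}e^{\lambda D}$, so that $\Gamma_{D'}=(1+o(1))\Gamma_D$. We prove the following for all $D\ge0$ and all $\mu$, by induction on $j=h(x)$:
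$$\mathbb E\big[Y_{\mathsf F}(x,D)\mathbf 1\{x\text{ safe}\}\mid\mathcal F_{j+1}\big]\le\Gamma_D,\tag{I}$$
$$\mathbb E\big[Y_{\mathsf C}(x,D)\mathbf 1\{x\text{ safe}\}\mid\mathcal F_j\big]\le V\Gamma_D,\tag{II}$$
$$\mathbb E\big[Y_\mu(x,D)\mid\mathcal F_{j-30}\big]\le\Delta^{41}\Gamma_D.\tag{III}$$
The lemma is (III). If $j\le50$, Blind moves reach $\tau$ at price $\Delta^{50}$, and (3) gives all three claims. Now let $j>50$.

**Proof of (III).** Blind moves reach $x'=b^{40}(x)$ at price $\Delta^{40}$. The event that $x'$ is unsafe depends only on the advice at heights $j-57,\dots,j-33$, and has probability at most $\Delta^{101}e^{-\beta/10}$. Apply (III) at $x'$ on this event and (I) at $x'$ on its complement. This gives $\mathbb E[Y_{\mathsf F}(x',D')\mid\mathcal F_{j-30}]\le2\Gamma_{D'}$, and (3) yields (III) at $x$.

**Reduction to a normal neighborhood.** Let $\mathcal G$ be the event that all of $K_{20}(x)$ is normal. If $x$ is safe and $\mathcal G$ fails, some vertex of $K_{20}(x)$ at height at most $j-11$ is not normal. That event depends only on heights $j-27,\dots,j-4$, and has probability at most $\Delta^{201}e^{-\beta/10}$. By (III), it contributes at most $\Gamma_D/\Delta$ to each of (I) and (II). It remains to bound the contributions of $\mathcal G$.

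**Proof of (II).** Write $u=x$. All probabilities in this part are conditional on $\mathcal F_j$.

On $\mathcal G$, we use (3) or (4) to bound $Y_{\mathsf C}(u,D)$ by a sum of terms $\xi_yY_\mu(y,D')$. Every $y$ used lies within distance 10 of $u$ and between 1 and 10 levels below it. Hence $K_{10}(y)\subseteq K_{20}(u)$, and $y$ is safe on $\mathcal G$. The weights $\xi_y\ge0$ are defined on the whole probability space. When (3) is used, a weight is the price times $Q(y)$ times the indicator of the stated event, up to the factor hidden in (3).

Call a term *fresh* if $\xi_y$ is $\mathcal F_{h(y)+1}$-measurable, and *exposed* if we only know that it is $\mathcal F_{h(y)}$-measurable. Take $\mu=\mathsf F$ for fresh terms and $\mu=\mathsf C$ for exposed ones. We measure contributions in units of $\Gamma_{D'}$. By induction, fresh terms contribute at most $\mathbb E\sum_y\xi_y$, and exposed terms at most $V\,\mathbb E\sum_y\xi_y$.

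*Case 0: $t=|B(u)|>8\beta$.* The elements of $B(u)$ have heights $j-2$, $j-1$ or $j$. Let $R_i$ consist of the $w\in B(u)$ of height $i$ with $v_w$ sound. For $i=j$, require also that $w$ be sound. On $\mathcal G$, (N2) shows that at most $12qt+2\beta\le t/2$ elements are excluded, so some $R_i$ has size at least $t/6$. Also $R_i\subseteq A(u)$ and $|A(u)|\le t+\sqrt\Delta$.

Thus Jump$(A,0)$ reaches the uniform distribution on this $R_i$ at price $O(\sqrt\Delta/\beta)$. If $i=j$, append one Follow move. We sum the resulting bounds over all nonempty $R_i$. These terms are fresh, so the contribution is $\lesssim\sqrt\Delta/\beta$, which is $o(V)$.

The size of $B(u)$ is deterministic, so assume from now on that $|B(u)|\le8\beta$. On $\mathcal G$, (N1) then gives $|A(u)|\le\sqrt\Delta$. Put
$$u_1=b(u),\qquad g=\deg(u_1),\qquad v=a(u_1).$$

*Case 1: $h(v)\ge j-1$ and $v$ is sound.* This has probability at most $q$. The vertex $b(v)$ has height at most $j-1$ and belongs to $a(A(u))$, so Chain reaches it with probability at least $1/\sqrt\Delta$. The terms are exposed. By (4), they contribute at most
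$$q\,\Delta^{p/2}(1-\kappa)^{-p}V=(1-\varepsilon)e^{\varepsilon/2}(1+o(1))V\le(e^{-\varepsilon/2}+o(1))V.$$

For the next two cases, let $\mathcal E$ be the event that $h(v)\ge j-1$ and $v$ is faulty. We may assume that $u_1$ has at most $2qg+\beta$ faulty neighbors at height $j$, since this is $\mathcal F_j$-measurable and holds on $\mathcal G$. A neighbor at height $j-1$ is faulty with probability at most $q$, independently of $a(u_1)$. By (1),
$$\Pr[\mathcal E]\le3q^2+q\beta/g.\tag{5}$$

*Case 2: $\mathcal E$ holds and $g>\beta^2\sqrt\Delta$.* Let $\nu(w)$ count the neighbors of $u$ other than $u_1$ that point to $w$. On $\mathcal G$ we have $\sum_{w\notin B(u)}\nu(w)\le\sqrt\Delta$. We include this condition in the weight. It is $\mathcal F_{j-1}$-measurable and independent of $a(u_1)$.

If $v\notin B(u)$, Rare reaches $u_1$ at price $\sqrt\Delta\,(1+\nu(v))$. If $v\in B(u)$, Blind reaches it at price $\Delta$. The expected weight is therefore
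$$\lesssim\sqrt\Delta\,\Pr[\mathcal E]+\frac qg\,\Delta+\frac qg\,8\beta\Delta\lesssim\frac1\beta.$$
The term is exposed, and it contributes $o(V)$.

The last two cases share an argument. For a source $X$ at $u$ and $k\in\{4,5\}$, call an element of $a^k(X)$ *clean* if it equals $a^k(z)$ for some $z\in X$ with $z,a(z),\dots,a^{k-1}(z)$ all sound. Every other element lies between one and five advice steps after the first faulty vertex on such a trajectory. In each case we specify $X$, a vertex $s$ of height $j-2$, and numbers $\omega,\omega'$ such that on $\mathcal G$:

- $s$ is reachable at price $\omega'$;
- $s\in X$, unless $a(s)=u_1$;
- each of $a^4(X)$ and $a^5(X)$ has at most $\omega$ elements that are not clean.

*Case 3: $\mathcal E$ holds and $g\le\beta^2\sqrt\Delta$.* Take $s=b(u_1)$ and $X=N_r(u)$, where $g\le r<2g$. Two Blind moves give $\omega'=g\Delta$. First faults lie in $X^\downarrow$, which has size at most $10g\Delta$. So (N2) allows $\omega=O(g\sqrt\Delta)$.

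*Case 4: $h(v)=j-2$.* Take $s=v$ and $X=A^\circ(u)$. Jump$(A,0)$ gives $\omega'=\sqrt\Delta$. Consider $z=a(v')\in X$, where $v'\in N(u)$ and $a^2(v')\ne v'$. Let $y$ be the first faulty vertex among $z,\dots,a^4(z)$, if there is one.

If $v'$ is sound, then $y\in B(u)^\downarrow$. If $v'$ is faulty, then $y\ne v'$. Indeed, a descending trajectory from $z$ can reach its neighbor $v'$ only in one step, which would give $a^2(v')=v'$. So $y$ is counted in (N3). By (N2) and (N3), we can take $\omega=O(\beta)$.

*Completion of Cases 3 and 4.* Condition also on $a(u_1)$, and on $a(v)$ if $h(v)=j-1$. This determines the case and the vertex $s$. All other advice below height $j$ keeps its original law. Let $s_i=a^i(s)$. Every weight below includes the indicator of the case, which is $\mathcal F_{j-1}$-measurable. There are four possibilities.

(a) *$s_1\in\{u_1,v\}$.* This has probability at most $2q/\deg(s)$. Go to $s$, and then to $b(s)$ by Blind, at total price $\omega'\deg(s)$. The term is fresh and contributes $\lesssim q\omega'$.

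(b) *(a) fails, and $s_0,\dots,s_4$ include two distinct faulty vertices.* Up to its second faulty vertex, the trajectory stays at heights at most $j-2$, except possibly at $s_1$. Since (a) fails, the advice at $s_1$ has not been conditioned on. Revealing pointers in order shows that (b) has probability at most $10q^2$. Go to $s$, and use Follow to reach the first lowest vertex among $s_0,\dots,s_4$. The terms are exposed and contribute $\lesssim q^2\omega'V$.

(c) *For some $k\in\{4,5\}$, the set $a^k(X)$ has a clean element.* For each $k$, clean elements occupy at most five heights $i\le j-2$. Let $R_{k,i}$ be the set of those at height $i$. It is $\mathcal F_{i+1}$-measurable, because membership of $z$ in $X$ depends only on the advice at $N(u)$ and at $z$. For the largest such set, $|a^k(X)|\le(5+\omega)|R_{k,i}|$. So Jump$(X,k)$ reaches the uniform distribution on it at price $5+\omega$. Summing over all nonempty $R_{k,i}$ gives fresh terms that contribute $\lesssim\omega$.

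(d) *None of (a)–(c) holds.* Then $s\in X$, and both $a^4(X)$ and $a^5(X)$ have size at most $\omega$. Exactly one distinct faulty vertex $y$ occurs among $s_0,\dots,s_4$, and it first occurs at an index $i\le3$. As $s_{i+1}$ is sound, $h(s_{i+2})\le h(y)$. If $s_{i+2}=y$, the trajectory alternates between $y$ and a higher vertex. Otherwise it keeps descending through $s_5$.

In either event, for some $k\in\{4,5\}$ the vertex $s_k$ is at least as low as all its predecessors, and Jump$(X,k)$ reaches it at price $\omega$. In the weight we keep only this property of $s_k$ and the event that one of $s_0,\dots,s_3$ is faulty. The latter has probability at most $4q$. The terms are exposed and contribute $\lesssim q\omega V$.

Since $qV\le1$, the four contributions total $\lesssim\omega+q\omega'$. By (5), Case 3 has probability $O(q\beta^2/g)$, so it contributes $\lesssim\beta^2$. Case 4 contributes $\lesssim\beta$. Both are $o(V)$.

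Adding all cases bounds the left side of (II) by $(e^{-\varepsilon/2}+o(1))V\Gamma_D\le V\Gamma_D$.

**Proof of (I).** The claim is trivial for $D=0$, so let $D\ge1$. If $x$ is sound, then
$$Y_{\mathsf F}(x,D)\le(1-\kappa)^{-p}\,Y_{\mathsf F}(b(x),D-1),$$
and $b(x)$ is safe on $\mathcal G$. By induction this contributes at most $(1-\kappa)^{-p}e^{-\lambda}\Gamma_D\le e^{-\kappa}\Gamma_D$.

The vertex $x$ is faulty with probability at most $q$. Since $Y_{\mathsf F}\lesssim Y_{\mathsf C}$, claim (II) bounds this contribution by $\lesssim qV\Gamma_D\le\Delta^{-1/40}\Gamma_D$. The total is at most $(e^{-\kappa}+o(\kappa))\Gamma_D\le\Gamma_D$. ∎

### A.3 The Committed Walk

Give each trial an independent random seed. The number of steps in a trial is at most
$$\Lambda=n+7\cdot(\text{number of moves drawn before Stop}).$$
This depends only on its seed, and $\mathbb E\Lambda\lesssim1$.

A trial belongs to *phase $j$*, for $1\le j\le d$, if the least height on $W$ at its start is $j$. In that phase, let $z_j$ be the first vertex of $W$ at height $j$. The *age* of $W$ is its number of steps after that first visit.

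Let $T_j$ be the number of trials in phase $j$, and let $\Theta=\max_j\mathbb ET_j\ge1$. This is finite. Every success but the last contains an earning step, each vertex earns at most once, and Blind moves give every trial a success probability bounded below in terms of $G$ and $\Delta$.

For $1\le i\le d$, the *$i$-censored run* uses the same seeds, but declares a trial failed as soon as it steps below height $i$, before testing for success.

**Lemma 3.** *The $i$-censored run is determined by the seeds and $\mathcal F_{i-7}$. Its committed walk agrees with the real one until a successful real trial goes below height $i$. Consequently, for all $j$ and $D$,*
$$\mathbb E\big[\mathbf 1\{T_j>0\}\,Y_{\mathsf F}(z_j,D)\big]\le\Delta^{92}e^{\lambda D}.$$

*Proof.* Every censored move starts at height at least $i$, which proves the first claim. From the same committed walk, a trial that stays at heights at least $i$ has the same outcome in both runs. A trial that goes lower and fails leaves the walk unchanged in both. This proves the second claim.

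If $T_j>0$, then $z_j$ is also the first committed vertex of height $j$ in the $j$-censored run. Whether that vertex exists, and which vertex it is, are determined by the seeds and $\mathcal F_{j-7}$. Condition on these and apply Lemma 2. ∎

Let $\mathcal A_{j,n}$ be the event that the committed walk has age $n$ at some time in phase $j$.

**Lemma 4.** *For all $j\ge1$ and $n\ge0$, $\ \Pr[\mathcal A_{j,n}]\lesssim\Theta\,\Delta^{-n/25}$.*

*Proof.* The case $n=0$ is trivial. Let $W=(w_0,\dots,w_m)$ witness $\mathcal A_{j,n}$ with $n\ge1$.

*A segment with many faults.* Each trial in $W$ ended the first time its debt was at most 0. So every suffix of $W$ has nonpositive total debt, and at most $k/1000$ of the last $k$ steps fail to earn.

Let $f(k)$ count the earning steps from faulty vertices among the last $k$ steps. These vertices are distinct. An earning step from a sound vertex descends by 1, and every other step ascends by at most 1. Hence
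$$h(w_{m-k})-h(w_m)\ge k-k/500-2f(k).\tag{6}$$
For $k=n$ the left side is at most 0, so $f(n)\ge n/4$. Let $k\in[n,m]$ be maximal with $f(k)\ge k/4$. By (6),
$$h(w_{m-k'})\ge h(w_m)+k'/3\qquad\text{for all }k<k'\le m.$$
Put $i=h(w_m)+k+8$. The last $k$ steps start at heights at most $i-8$. By the last display, the first visit of $W$ to a height below $i$ occurs at most $\ell=3k+24$ steps before its end.

The vertex $x$ of that visit therefore has the following property, which we call $\mathcal P(x,i,k)$. Some walk from $x$ of length at most $\ell$ disobeys the advice at most $\ell/1000$ times, and leaves at least $k/4$ distinct faulty vertices of height at most $i-8$.

*A fixed starting vertex.* Fix $x,i,k$ and condition on $\mathcal F_{i-7}$. Extend such a walk to length $\ell$ by following the advice. It is described by the positions of its disobeying steps and the indices of the edges they use. There are at most $2^\ell\Delta^{\ell/1000}$ descriptions. For each one, reveal the advice along the walk. Each new vertex of height at most $i-8$ is faulty with probability at most $q$. Since $\ell\le27k$,
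$$\Pr[\mathcal P(x,i,k)\mid\mathcal F_{i-7}]\le4^\ell\Delta^{\ell/1000}q^{k/4}\le\Delta^{-k/12}.\tag{7}$$

*The actual starting vertex.* Fix $i$ and $k$, and let $x$ be the first committed vertex below height $i$. If $i>d$, then $x=\sigma$ and (7) applies directly.

Otherwise, let $x_1,x_2,\dots$ be the vertices at which successive trials of the $i$-censored run are censored. They are determined by the seeds and $\mathcal F_{i-7}$. Let $C_i$ count the real trials that go below height $i$, up to and including the first successful one. By Lemma 3, $x=x_{C_i}$.

These trials belong to phases $i'\ge i$, and a trial in phase $i'$ goes below height $i$ only if $\Lambda>i'-i$. The phase of a trial is independent of its own seed, so
$$\mathbb EC_i\le\sum_{i'\ge i}\mathbb ET_{i'}\,\Pr[\Lambda>i'-i]\le\Theta\,\mathbb E\Lambda\lesssim\Theta.$$
Markov's inequality and a union bound with (7) give
$$\Pr[\mathcal P(x,i,k)]\le\Pr[C_i>\Delta^{k/24}]+\Delta^{k/24}\Delta^{-k/12}\lesssim\Theta\,\Delta^{-k/24}.$$
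Finally, $j\le h(w_m)\le j+n$, so for each $k$ there are at most $k+1$ possible values of $i$. Summing over these and over $k\ge n$ proves the lemma. ∎

**Proof of Theorem 1.** Distinct committed walks in phase $j$ have distinct ages. At age $n$, a trial chooses to step back to $z_j$ with probability at least $\kappa(1-\kappa)^n$. Unless it succeeds on the way, it arrives with liability at most $2L(n+1)$. Given the advice and the committed walk, the wait for a success is geometric. Therefore
$$\mathbb ET_j\le\sum_{n\ge0}\frac{1}{\kappa(1-\kappa)^n}\,\mathbb E\left[\frac{\mathbf 1\{\mathcal A_{j,n}\}}{Z_{\mathsf F}(z_j,2L(n+1))}\right].$$
By Hölder's inequality and Lemma 3, the expectation on the right is at most
$$\Delta^{92}e^{2L\lambda(n+1)}\,\Pr[\mathcal A_{j,n}]^{1-1/p}.$$
Since $\varepsilon/(2\ln\Delta)\le1-1/p\le1/100$, Lemma 4 gives
$$\Pr[\mathcal A_{j,n}]^{1-1/p}\lesssim\Theta^{1/100}e^{-\varepsilon n/50}.$$
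Both $\kappa$ and $\lambda$ tend to 0 as $\Delta$ grows, so the resulting geometric series sums to $O(1/\varepsilon)$. Maximizing over $j$ yields $\Theta\lesssim\Delta^{92}\Theta^{1/100}$. Since $\Theta$ is finite, $\Theta\le\Delta^{94}$.

The expected number of trials is thus at most $\Delta^{94}d$. A trial costs $O(\Delta^2(\Lambda+1))$ traversals, including inspection and the return after a failure. Whether a trial takes place is independent of its seed. The expected total cost is therefore $\lesssim\Delta^{96}d$, which is at most $\Delta^{100}d$ for large $\Delta$. ∎

## B Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** The tree has $n=(\Delta-1)^d$ leaves. Consider a reference instance with no goal. Vertices are marked as in standard noise, and marked vertices point to uniformly random neighbors. Unmarked vertices point to their parents, except that an unmarked root points to its first child. Let $S$ be the set of leaves whose $d$ proper ancestors are all marked, so that $\mathbb E|S|=nq^d$.

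For a leaf $z$, use the same marks and random pointers in the instance with goal $z$. If $z\in S$, the two instances have the same advice away from $z$. With the same seed, the agent then behaves identically in both until it visits $z$. In the reference run, the $i$-th leaf of $S$ to be visited takes at least $i$ traversals, and an unvisited leaf has infinite cost. Averaging over $z$, the expected cost is at least
$$\frac1n\,\mathbb E\,\frac{|S|(|S|+1)}2\ge\frac{(nq^d)^2}{2n}=\frac12\big(q^2(\Delta-1)\big)^d.\qquad∎$$

**Proof of Corollary 1.** Theorem 2 gives $q_c(\Delta)\le1/\sqrt{\Delta-1}$. Theorem 1 gives $q_c(\Delta)\ge(1-\varepsilon)/\sqrt\Delta$ for every $\varepsilon$ and all large $\Delta$, and the limit follows. For arbitrary $\Delta$, let $\Delta_0$ be the constant of Theorem 1 for $\varepsilon=1/2$, and run the algorithm with degree bound $\max(\Delta,\Delta_0)$. This gives the lower bound with $c=1/(2\sqrt{\Delta_0})$. ∎
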